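# MINIMIZING MOMENTS WITH PRESCRIBED WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mycielski and Szeptycki proved that an even strictly convex function $F$ is determined among all functions, up to a factor and an additive constant, by the points that minimize $E(F(X-t))$ for two-valued $X$. We ask which probabilities of the two values are needed. For $F(x)=|x|^c$, $c>1$, a set of probabilities $p$ suffices if and only if the numbers $(p/(1-p))^{1/(c-1)}$ generate $\mathbb R$ as a field. For differentiable $F$ any interval of probabilities suffices. If moreover $F$ is $C^3$ with $F''>0$ away from $0$, so does any Borel set of positive Hausdorff dimension. Among Borel functions, a differentiable $F$ is already determined by the two probabilities $1/3$ and $1/4$.

The mean of a square integrable random variable $X$ minimizes $E((X-t)^2)$. M. Rubin conjectured that the only functions which can replace $x^2$ here are $\alpha x^2+\beta$ with $\alpha\ge0$. Mycielski and Szeptycki [11] proved more. Let $F$ be even and strictly convex, and let $X$ take the values $a$ and $b$ with probabilities $p$ and $1-p$. As in [11], $a=b$ is allowed. Denote by $\xi_F(X)$ the minimizer of $E(F(X-t))$. Their theorem says that if $f:\mathbb R\to\mathbb R$ is any function such that $\xi_F(X)$ minimizes $E(f(X-t))$ for all $a,b,p$, then $f=\alpha F+\beta$ with $\alpha\ge0$.

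In this note we reach the same conclusion from far fewer weights $p$. For the powers $|x|^c$, including Rubin's case, we find exactly which sets of weights are enough.

The closest related work concerns Gauss's characterization of the normal law by maximum likelihood. Teicher [13] uses all samples of sizes 2 and 3, and Azzalini and Genton [1] use all samples of one size $n\ge3$. Duerinckx, Ley and Swan [4] extend this to continuously differentiable densities with invertible score. These results assume some regularity of the unknown function and use samples with three distinct values. Barczy and Páles [2, Theorem 3.5] decide the equality of two generalized $\psi$-estimators from two-valued samples. They use all rational weights and work with estimating equations, which here would involve $f'$. Below, the weights are prescribed, and the regularity of $f$ has to be proved.

Throughout, $F$ is even and strictly convex, and $\Pi$ is a nonempty subset of $(0,1)$. Since $a$ and $b$ can be interchanged, we assume that $1-p\in\Pi$ whenever $p\in\Pi$. The set of odds
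$$\Lambda=\{p/(1-p):p\in\Pi\}$$
is then closed under reciprocals.

Call $f$ *admissible* if $\xi_F(X)$ minimizes $E(f(X-t))$ for all $a,b$ and all $p\in\Pi$. Call it *trivial* if $f=\alpha F+\beta$ with $\alpha\ge0$. The set $\Pi$ is *determining* for $F$ if every admissible function, measurable or not, is trivial. Finally, call $F$ *smooth* if it is differentiable on $\mathbb R$ and is of class $C^3$ with $F''>0$ on $(0,\infty)$. Examples are $|x|^c$ with $c>1$, $\cosh x$ and $\sqrt{1+x^2}$.

**Theorem 1.** *Let $F$ be even, strictly convex and differentiable.*

*(a) If $\Lambda$ lies in no cyclic subgroup of the multiplicative group $(0,\infty)$, then every admissible function with the Baire property, in particular every admissible Borel function, is trivial. For smooth $F$ the same holds for Lebesgue measurable functions. If $\Lambda$ lies in a cyclic subgroup, there is a nontrivial convex admissible function.*

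*(b) Every nonmeagre $\Pi$ with the Baire property is determining.*

*(c) If $F$ is smooth, every Borel set $\Pi$ of positive Hausdorff dimension is determining.*

**Theorem 2.** *Let $F(x)=|x|^c$, $c>1$. Then $\Pi$ is determining if and only if the numbers $r^{1/(c-1)}$, $r\in\Lambda$, generate $\mathbb R$ as a field. In particular, $\Pi$ is determining for $x^2$ if and only if it lies in no proper subfield of $\mathbb R$.*

**Theorem 3.** *(a) If the interior of $\Pi$ is dense in $(0,1)$, then $\Pi$ is determining for every even strictly convex $F$. If such an $F$ fails to be differentiable at some point other than $0$, it is enough that $\Pi$ be dense.*

*(b) If $\Pi$ is not dense in $(0,1)$, then some even strictly convex $F$ has a nontrivial convex admissible function.*

**Remark 1.** For differentiable $F$ and Borel $f$, Theorem 1(a) shows that the weights $1/3$ and $1/4$ suffice, while a single weight never does. For arbitrary $f$ and $F(x)=x^2$, Theorem 2 shows that no countable set of weights suffices. Some perfect sets fail too, because there are perfect algebraically independent sets [10], and the field generated by such a set omits $\sqrt2$. So "of positive dimension" cannot be replaced by "uncountable" in Theorem 1(c). Theorems 1(c) and 2 together recover, for fields, the theorem of Edgar and Miller [5] that proper Borel subrings of $\mathbb R$ have dimension $0$.

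**Remark 2.** By Theorem 3(b), differentiability cannot be dropped from Theorem 1. We do not obtain a necessary and sufficient condition for $\Pi$ to be determining for a general $F$.

**Remark 3.** The paper [11] also treats $F(x)=|x|$, requiring every median to be a minimizer. There $\Pi$ is determining exactly when $1/2\in\Pi$. The argument in [11] uses only this weight, and without it the indicator of $\mathbb R\setminus\{0\}$ is admissible.

We begin by rewriting the hypothesis. For $r>0$, call a pair $(a,b)$ *$r$-balanced* if $t=0$ minimizes $rF(a+t)+F(b+t)$. In terms of subdifferentials this means $0\in r\,\partial F(a)+\partial F(b)$. In that case $(-a,-b)$ is $r$-balanced and $(b,a)$ is $1/r$-balanced. A function $f$ is admissible if and only if
$$rf(a)+f(b)\le rf(a+t)+f(b+t)\tag{1}$$
for all $r\in\Lambda$, all $r$-balanced $(a,b)$ and all real $t$. The pair $(0,0)$ gives $f\ge f(0)$. Note also that $f(-x)$ is admissible together with $f(x)$.

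For each real $h$ there is exactly one $r$-balanced pair $(a_r(h),b_r(h))$ with $b_r(h)-a_r(h)=h$. Thus (1) can be written as
$$rf(a_r(y-x))+f(b_r(y-x))\le rf(x)+f(y)\qquad(r\in\Lambda,\ x,y\in\mathbb R).\tag{2}$$

**Lemma 1.** *The functions $-a_r(h)$ and $b_r(h)$ are continuous in $(r,h)$. As functions of $h$ they are nondecreasing, 1-Lipschitz and vanish at $0$. If $F$ is differentiable, they are strictly increasing, $a_r$ maps onto $\mathbb R$ for $r\le1$, and $b_r$ maps onto $\mathbb R$ for $r\ge1$. If $F$ is smooth, they are $C^2$ in $(r,h)$ for $h>0$, and with $D=rF''(a)+F''(b)$,*
$$\partial_ha=-\frac{F''(b)}D,\qquad \partial_hb=\frac{rF''(a)}D,\qquad \partial_ra=\frac{F'(b)}{rD}.\tag{3}$$

*Proof.* Since $\partial F$ is strictly increasing, two $r$-balanced pairs cannot satisfy both $a<a'$ and $b<b'$. Together with $b_r(h)-a_r(h)=h$, this gives the monotonicity and the Lipschitz bound. Continuity follows because $|a_r(h)|,|b_r(h)|\le|h|$ and a limit of balanced pairs is balanced.

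If $F$ is differentiable, $F'$ is an odd homeomorphism of $\mathbb R$ onto an open interval, and balance means $rF'(a)+F'(b)=0$. The remaining assertions follow from this equation and the implicit function theorem. ∎

For an admissible $f$, let $g(x)=\lim_{\delta\downarrow0}\inf_{|y-x|<\delta}f(y)$ be its lower semicontinuous envelope. Then $f(0)\le g\le f$.

**Lemma 2.** *The envelope $g$ is admissible for the closure of $\Pi$ in $(0,1)$.*

*Proof.* Let $r_n\in\Lambda$ and $r_n\to r>0$. Choose $x_n\to x$ and $y_n\to y$ with $f(x_n)\to g(x)$ and $f(y_n)\to g(y)$. Apply (2) to $r_n,x_n,y_n$ and take the lower limit, using Lemma 1. ∎

In Lemmas 3–6 we assume that $F$ is differentiable and that $\Lambda$ lies in no cyclic group. We write $I=F'(\mathbb R)$.

**Lemma 3.** *Let $w$ be a function on $I\setminus\{0\}$ such that $w(-r\theta)=w(\theta)$ whenever $r\in\Lambda$, $r\le1$. Then each value of $w$ is taken on a dense subset of $I$.*

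*Proof.* The group generated by $\Lambda$ is dense in $(0,\infty)$, and so is the group $\Gamma$ of its squares. Each $\gamma\in\Gamma$ has the form $\gamma_1/\gamma_2$, where $\gamma_1,\gamma_2$ are products of numbers $r^2$ with $r\in\Lambda$, $r\le1$. If $\theta$ and $\gamma\theta$ lie in $I\setminus\{0\}$, then
$$w(\gamma\theta)=w(\gamma_2\gamma\theta)=w(\gamma_1\theta)=w(\theta).$$
So the value $w(\theta)$ is taken densely in the half of $I$ containing $\theta$. For the other half, start from $-r\theta$. ∎

The first part of the next proof is a case of the theorem of Matkowski and Wróbel [8] on generalized Wright convexity. We include the argument.

**Lemma 4.** *Every lower semicontinuous admissible function $g$ is trivial.*

*Proof.* Take $r\in\Lambda$ with $r\ge1$, and write $a=a_r$, $b=b_r$. The function $m(h)=rg(a(h))+g(b(h))$ is lower semicontinuous, and by (2)
$$m(y-x)\le rg(x)+g(y).\tag{4}$$
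For $h<k$, the points $h'=b(k)-a(h)$ and $k'=b(h)-a(k)$ lie strictly between $h$ and $k$ and have sum $h+k$. By (4),
$$m(h')+m(k')\le m(h)+m(k).$$
Hence, for any $z$ and $d>0$, the least element of the nonempty compact set
$$\{s\in[0,d]:m(z-s)+m(z+s)\le m(z-d)+m(z+d)\}$$
is $0$. So $m$ is midpoint convex and, being lower semicontinuous, convex.

Let $u\in\partial m(h)$. By (4), for all $t$,
$$g(b(h)+t)-g(b(h))\ge m(h+t)-m(h)\ge ut,$$
$$r\,[g(a(h)+t)-g(a(h))]\ge m(h-t)-m(h)\ge-ut.$$
Since $b$ is onto, $g$ has a supporting line at every point and is convex. Moreover $u\in\partial g(b(h))$ and $-u/r\in\partial g(a(h))$.

For $\theta\in I$, let $T(\theta)$ be the mean of the one-sided derivatives of $g$ at $(F')^{-1}(\theta)$. We have shown that $T(-\theta/r)=-T(\theta)/r$ outside a countable set. The function $T$ is nondecreasing and is everywhere the mean of its one-sided limits, so this identity holds for all $\theta\in I$.

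This is true for every $r\ge1$ in $\Lambda$. By Lemma 3, $T(\theta)/\theta$ equals a constant $\alpha$ on a dense set. Monotonicity gives $T(\theta)=\alpha\theta$ everywhere, with $\alpha\ge0$. Thus $g=\alpha F+\beta$. ∎

It remains to compare $f$ with its envelope. The following notation applies, for any $F$, whenever the envelope is $\alpha F+\beta$. Put
$$e=f-\alpha F-\beta,\qquad Z_\varepsilon=\{x:e(x)<\varepsilon\}.$$
Then $e\ge0$, $e(0)=0$, and $Z_\varepsilon$ is dense for every $\varepsilon>0$. Inequality (2) becomes
$$re(a_r(y-x))+e(b_r(y-x))\le re(x)+e(y)+\omega_r(x,y)\qquad(r\in\Lambda),\tag{5}$$
where
$$\omega_r(x,y)=\alpha\,[rF(x)+F(y)-rF(a_r(y-x))-F(b_r(y-x))].$$
The error $\omega_r(x,y)$ is continuous in $(r,x,y)$ and vanishes when $(x,y)$ is $r$-balanced. In particular, if $r\in\Lambda$ and $(a,b)$ is $r$-balanced, then
$$re(a)+e(b)\le\liminf_{t\to0}\,[re(a+t)+e(b+t)].\tag{6}$$

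The next two lemmas have two readings. In the first, *small* means meagre. In the second, $F$ is smooth and *small* means Lebesgue null. A set is *thick* if it contains a Borel set that is not small.

By the theorems of Piccard and Steinhaus [7], if $A$ and $B$ are thick, then $B-A$ contains an interval. By Lemma 1, for fixed $y>0$ the maps $x\mapsto a_r(y-x)$ and $x\mapsto b_r(y-x)$ are homeomorphisms of $(-\infty,0)$ onto intervals, and are diffeomorphisms in the second reading. So they and their inverses preserve small sets and thick sets.

**Lemma 5.** *For every $\varepsilon>0$ and every open interval $B$, the set $Z_\varepsilon\cap B$ is not small.*

*Proof.* By shrinking $B$ and reflecting $f$, we may assume $B\subset(0,\infty)$. Fix $r\in\Lambda$ with $r\ge1$, and $y\in B\cap Z_{\varepsilon/3}$. Let $a^*<0$ be such that $(a^*,y)$ is $r$-balanced. Choose an open interval $A\subset(-\infty,0)$ centered at $a^*$ on which $b_r(y-x)\in B$ and $\omega_r(x,y)<\varepsilon/3$. The map $x\mapsto a_r(y-x)$ is 1-Lipschitz and fixes $a^*$, so it maps $A$ into itself.

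For some $M$ the set $C=\{x\in A:e(x)\le M\}$ is not small. Choose $n$ with $rM/n<\varepsilon/3$. For $x_0\in A$ define
$$x_i=a_r(y-x_{i-1}),\qquad z_i=b_r(y-x_{i-1})\qquad(1\le i\le n).$$
By (5),
$$e(z_i)\le re(x_{i-1})-re(x_i)+2\varepsilon/3.$$
If $x_0\in C$, summation gives $\sum_ie(z_i)<n\varepsilon$, so some $z_i$ lies in $Z_\varepsilon\cap B$. Thus $C$ is covered by the preimages of $Z_\varepsilon\cap B$ under the $n$ maps $x_0\mapsto z_i$. If $Z_\varepsilon\cap B$ were small, $C$ would be small. ∎

**Lemma 6.** *Suppose there is an open interval $A_0\subset(-\infty,0)$ such that $Z_\varepsilon\cap A$ is thick for every $\varepsilon>0$ and every open interval $A\subset A_0$. Then $e=0$.*

*Proof.* Fix $r\in\Lambda$ with $r\le1$. Put $J=a_r^{-1}(A_0)$ and $G(h)=re(a_r(h))+e(b_r(h))$.

Let $J'\subset J$ be an open interval, $h\in J'$ and $\delta>0$. Choose open intervals $A\subset A_0$ and $B\subset(0,\infty)$ around $a_r(h)$ and $b_r(h)$, so short that $B-A\subset J'$ and $\omega_r<\delta$ on $A\times B$. Take $y\in B\cap Z_\delta$ close enough to $b_r(h)$ that $x\mapsto b_r(y-x)$ maps some open interval $A'\subset A$ into $B$. By (5), this map sends the thick set $A'\cap Z_\delta$ into $Z_{3\delta}$. So $B\cap Z_{3\delta}$ is thick, and
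$$(B\cap Z_{3\delta})-(A\cap Z_\delta)$$
contains a subinterval of $J'$. On that subinterval $G<5\delta$, again by (5).

As $J'$ and $\delta$ were arbitrary, $G=0$ on a comeagre subset of $J$. Hence $e=0$ on comeagre subsets of $a_r(J)$ and $b_r(J)$. For any $h\in J$ there are then arbitrarily small $t$ with $e(a_r(h)+t)=e(b_r(h)+t)=0$, and (6) gives $G(h)=0$. Thus the interior $O$ of $\{e=0\}$ contains $A_0$.

Now let $r\in\Lambda$ be arbitrary, and let $(a,b)$ be $r$-balanced with $a\in O$. Every $b'$ near $b$ belongs to an $r$-balanced pair $(a',b')$ with $a'\in O$. By (6) and the density of the sets $Z_\varepsilon$, we get $e(b')=0$. So $b\in O$. Passing to $1/r$ gives the converse implication.

Therefore Lemma 3 applies to the indicator of $F'(O)$. This indicator equals $1$ on an interval, so it never takes the value $0$ on $I\setminus\{0\}$. Since also $e(0)=0$, the lemma follows. ∎

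**Proof of Theorem 1.** Suppose first that $\Lambda\subset\{\rho^n:n\in\mathbb Z\}$ with $\rho>1$. For small $\eta>0$ the function
$$T(\theta)=\theta\,\bigl(1+\eta\sin(2\pi\log_\rho|\theta|)\bigr),\qquad T(0)=0,$$
is continuous and increasing, and $T(-r\theta)=-rT(\theta)$ for $r\in\Lambda$. So $f(x)=\int_0^xT(F'(y))\,dy$ is convex and satisfies $rf'(a)+f'(b)=0$ on $r$-balanced pairs. It is admissible and not trivial.

In all the remaining assertions $\Lambda$ lies in no cyclic group, since in (b) and (c) it is uncountable. Let $f$ be admissible. By Lemmas 2 and 4 its envelope is trivial, so it suffices to verify the hypothesis of Lemma 6.

*Part (a).* The sets $Z_\varepsilon\cap A$ have the Baire property, respectively are Lebesgue measurable. By Lemma 5 they are not small, so they are thick.

*Part (b).* We use the first reading. The set $\Lambda$ is comeagre in a neighborhood of some $r_0>0$. Put $A_0=a_{r_0}((0,\infty))$, and let an open interval $A\subset A_0$ and $\delta>0$ be given. Take an $r_0$-balanced pair $(a_0,b_0)$ with $a_0\in A$. There are points $x<y$ of $Z_\delta$, near $a_0$ and $b_0$, such that for all $r$ in a neighborhood of $r_0$
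$$r>r_0/2,\qquad a_r(y-x)\in A,\qquad\omega_r(x,y)<\delta.$$
If such an $r$ belongs to $\Lambda$, then (5) gives $e(a_r(y-x))<(1+4/r_0)\delta$.

The map $r\mapsto a=a_r(y-x)$ is continuous, and it is injective because $r=-F'(a+y-x)/F'(a)$. Hence $A\cap Z_{(1+4/r_0)\delta}$ is comeagre in an interval, and so it is thick.

*Part (c).* We use the second reading. The idea is to apply (5) with $k$ weights in succession and to show that the points reached fill a set of positive measure.

By Frostman's lemma [9, Theorem 8.8], there are $\sigma>0$ and a nonzero finite measure $\nu$, with compact support in $\Lambda$, such that $\nu([r-\eta,r+\eta])\le\eta^\sigma$ for all $r$ and all $\eta>0$. Fix $r_0$ in its support and an integer $k>1/\sigma$. Write $a(r,h)=a_r(h)$. The argument has three steps.

*Step 1) A nondegeneracy property.* The function $\partial_h\partial_ra(r_0,h)$ does not vanish for all $h>0$. Otherwise $F'(b)/D$ would be a positive constant by (3). Since $F''(b)\le D$, the derivative of $\log F'$ would then be bounded to the right of $0$, contradicting $F'(0)=0$.

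Let $J\subset(0,\infty)$ be an open interval on which this function has no zero, and put $A_0=a_{r_0}(J)$. Let an open interval $A\subset A_0$ and $\delta>0$ be given, and take an $r_0$-balanced pair $(a_0,b_0)$ with $a_0\in A$. For $\mathbf r=(r_1,\dots,r_k)$ and $\mathbf y=(y_1,\dots,y_k)$ define
$$h_i=y_i-x_{i-1},\qquad x_i=a(r_i,h_i),\qquad\Phi(x_0,\mathbf r,\mathbf y)=x_k.$$
At the base point $x_0=a_0$, $r_i=r_0$, $y_i=b_0$, all the $x_i$ equal $a_0$. Near this point $\Phi$ is $C^2$, and
$$\frac{\partial\Phi}{\partial r_i}=\partial_ra(r_i,h_i)\prod_{j>i}\bigl(-\partial_ha(r_j,h_j)\bigr).$$
As a function of $(h_1,\dots,h_k)$, the right side does not involve $h_1,\dots,h_{i-1}$, and its derivative in $h_i$ is nonzero at the base point. For fixed $x_0$ and $\mathbf r$, the Jacobian matrix of $\mathbf y\mapsto(h_1,\dots,h_k)$ is triangular with unit diagonal.

Consequently the matrix $M$ with entries $M_{ji}=\partial^2\Phi/\partial y_j\partial r_i$ has an invertible value $M_0$ at the base point. Take $\kappa>0$ with $|M_0v|\ge2\kappa|v|$ for all $v$. Choose compact intervals $A'$, $N$, $B$ centered at $a_0$, $r_0$, $b_0$, so short that on $A'\times N^k\times B^k$
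$$\|M-M_0\|\le\kappa,\qquad x_k\in A,\qquad r_i>r_0/2,\qquad\omega_{r_i}(x_{i-1},y_i)<\delta.\tag{7}$$
Fix $x_0\in A'\cap Z_\delta$ and drop it from the notation. Put $S=(N\cap\operatorname{supp}\nu)^k$.

*Step 2) For almost every $\mathbf y\in B^k$, the compact set $\Phi(S,\mathbf y)$ has positive measure.* This is the transversality argument that goes back to Kaufman's proof of the projection theorem [6]; see [12] for nonlinear families.

Let $\mathbf r\ne\mathbf r'$ be points of $N^k$. By (7), the derivative of $\mathbf y\mapsto\Phi(\mathbf r,\mathbf y)-\Phi(\mathbf r',\mathbf y)$ along the unit vector in the direction of $M_0(\mathbf r-\mathbf r')$ is at least $\kappa|\mathbf r-\mathbf r'|$ throughout $B^k$. Hence the set of $\mathbf y\in B^k$ with
$$|\Phi(\mathbf r,\mathbf y)-\Phi(\mathbf r',\mathbf y)|\le1/n\tag{8}$$
has measure at most $C/(n|\mathbf r-\mathbf r'|)$, where $C$ does not depend on $n,\mathbf r,\mathbf r'$.

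Let $\mu$ be the restriction of $\nu^k$ to $S$, normalized to have mass $1$. Let $Q_n(\mathbf y)$ be the $\mu\times\mu$ measure of the set of pairs satisfying (8). Since $k\sigma>1$,
$$\int_{B^k}nQ_n(\mathbf y)\,d\mathbf y\le C\iint\frac{d\mu(\mathbf r)\,d\mu(\mathbf r')}{|\mathbf r-\mathbf r'|}<\infty.$$
By Fatou's lemma, $\liminf_n nQ_n(\mathbf y)<\infty$ for almost every $\mathbf y$.

If $\Phi(S,\mathbf y)$ meets exactly $l_n$ of the intervals $[j/n,(j+1)/n)$, the Cauchy–Schwarz inequality gives $Q_n(\mathbf y)\ge1/l_n$. So the $1/n$-neighborhood of $\Phi(S,\mathbf y)$ has measure at least $l_n/n\ge1/(nQ_n(\mathbf y))$. These neighborhoods decrease to $\Phi(S,\mathbf y)$, which proves the claim.

*Step 3) The choice of $\mathbf y$.* By Lemma 5, $B\cap Z_\delta$ is not null. By Fubini's theorem and induction, $(B\cap Z_\delta)^k$ is contained in no null subset of $\mathbb R^k$. So it contains a point $\mathbf y$ for which $\Phi(S,\mathbf y)$ has positive measure. For this $\mathbf y$ and any $\mathbf r\in S$, (5) and (7) give
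$$e(x_i)\le e(x_{i-1})+4\delta/r_0.$$
Therefore $\Phi(S,\mathbf y)\subset A\cap Z_{(1+4k/r_0)\delta}$, and the latter set is thick. Since $k$ and $r_0$ do not depend on $\delta$, Lemma 6 applies. ∎

**Proof of Theorem 2.** For $r\in\Lambda$ put $s=r^{1/(c-1)}$. The $r$-balanced pairs are the pairs $(z,-sz)$. Let $K$ be the field generated by all these numbers $s$.

If $K\ne\mathbb R$, there is a nonzero $K$-linear map $\ell:\mathbb R\to\mathbb R$ with $\ell(1)=0$. It is additive and sends $r$-balanced pairs to $r$-balanced pairs for $r\in\Lambda$. So $f=|\ell|^c$ satisfies (1). This function is not constant, but $f(1)=f(0)$, so it is not trivial.

Now let $K=\mathbb R$ and let $f$ be admissible. We prove in three steps that $f$ is continuous.

*Step 1) $f$ is midpoint convex.* We use a cancellation in the spirit of the identity of Daróczy and Páles [3]. Fix $r\in\Lambda$ and real $x,t$, and put $u=t/(1+s)$, $v=st/(1+s)$. The pairs
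$$(-x/s-u,\ x+v),\qquad(x-u,\ -sx+v),\qquad(-x/s,\ x),\qquad(x,\ -sx)$$
are $r$-balanced. Apply (1) to them with the translations $u,-v,-u,v$, respectively:
$$\begin{aligned}
rf(-x/s-u)+f(x+v)&\le rf(-x/s)+f(x+t),\\
f(x-u)+r^{-1}f(-sx+v)&\le f(x-t)+r^{-1}f(-sx),\\
rf(-x/s)+f(x)&\le rf(-x/s-u)+f(x-u),\\
f(x)+r^{-1}f(-sx)&\le f(x+v)+r^{-1}f(-sx+v).
\end{aligned}$$
The sum of these inequalities is $2f(x)\le f(x+t)+f(x-t)$.

*Step 2) A second derivative of $f$.* Let $H$ be a basis of $\mathbb R$ over $\mathbb Q$, and let $W$ be the real vector space with basis $H$. For $x\in\mathbb R$, let $[x]\in W$ be the vector with the same rational coordinates as $x$. The letter $V$ will denote a subspace of $W$ spanned by finitely many elements of $H$.

By Step 1, $f$ satisfies the convexity inequality with rational coefficients. Regarded as a function on the rational points of $V$, it is bounded above on each rational cube by its maximum over the vertices, and below by $f(0)$. By the usual estimate for convex functions it is Lipschitz on bounded sets, so it extends uniquely to a convex function on $V$. These extensions are consistent and define a convex function $\hat f$ on $W$ with $\hat f([x])=f(x)$.

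If $[x],[y]\in V$, let
$$B_V(x,y)=\partial_{[x]}\partial_{[y]}(\hat f|_V),$$
a distribution on $V$. It is symmetric and additive in each of $x,y$, and $B_V(x,x)\ge0$ by convexity. Say that a relation holds *eventually* if it holds for all $V$ containing some finite set. We claim that, for each of our numbers $s$ and all $x,y$,
$$B_V(sx,y)=B_V(x,sy)\quad\text{eventually.}\tag{9}$$

Let $L:W\to W$ be the linear map with $L[z]=[-sz]$ for all $z$. The function $\varphi=\hat f\circ L$ is convex. Let $V$ contain $[x],[y],[sx],[sy]$. Apply (1) to $(z,-sz)$ with the translation $\tau sx$, where $\tau$ is rational. By continuity we get
$$r\hat f(w)+\varphi(w)\le r\hat f(w+\tau[sx])+\varphi(w-\tau[x])\qquad(w\in V,\ \tau\in\mathbb R).$$
Hence $r\,\partial_{[sx]}\hat f=\partial_{[x]}\varphi$ wherever $\hat f|_V$ and $\varphi|_V$ are both differentiable, that is, almost everywhere on $V$. Both functions are locally Lipschitz, so the identity also holds for distributions. Differentiating once more gives
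$$rB_V(sx,y)=\partial_{[x]}\partial_{[y]}(\varphi|_V).$$
The right side is symmetric in $x$ and $y$, which proves (9).

*Step 3) The use of the field.* Consider all real numbers $s$ for which (9) holds for every $x,y$. They include $1$ and form an additive group. They are closed under multiplication, since eventually
$$B_V(ss'x,y)=B_V(s'x,sy)=B_V(x,ss'y).$$
Applying (9) to $x/s$ and $y/s$ shows that they are closed under inversion of nonzero elements. So they form a field containing $K=\mathbb R$, and (9) holds for every real $s$.

Let $x,y>0$. With $s=\sqrt{y/x}$ we obtain, eventually,
$$B_V(x,y)=B_V(x,s\cdot sx)=B_V(sx,sx)\ge0.$$
Fix such a $V$. Convolve $\hat f|_V$ with a nonnegative mollifier, integrate the mixed derivative at $\tau_1[x]+\tau_2[y]$ over $0\le\tau_1,\tau_2\le1$, and let the mollifier shrink to a point. The result is
$$f(x+y)-f(y)\ge f(x)-f(0)\ge0.$$
So $f$ is nondecreasing on $(0,\infty)$ and is bounded on an interval. A midpoint convex function with this property is continuous, by the Bernstein–Doetsch theorem [7].

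Finally, $\Lambda$ is uncountable because $K=\mathbb R$. By Theorem 1(a), $f$ is trivial. ∎

**Proof of Theorem 3.** *Part (a).* Let $\Pi$ be dense and $f$ admissible. By Lemma 2 the envelope of $f$ is admissible for all weights, so it is trivial by the theorem of [11] quoted at the beginning. Thus (5) and (6) are available. By reflection it suffices to show that $e(b)=0$ for every $b>0$.

Suppose first that $F$ is differentiable away from $0$ and that the interior of $\Pi$ is dense. The function $r(a)=-F'(b)/F'(a)$ is continuous and strictly monotone for $a<0$, so it maps some open interval $A$ into $\Lambda$. Fix $a\in A$. Choose $t_n\to0$ with $e(b+t_n)\to0$, and then $a_n\to a$ in $A$ with $e(a_n+t_n)\to0$. The pair $(a_n,b)$ is $r(a_n)$-balanced, so (5) gives
$$e(b)\le r(a_n)e(a_n+t_n)+e(b+t_n)+\omega_{r(a_n)}(a_n+t_n,b+t_n)\to0.$$

Suppose next that $\partial F(d)=[\theta_1,\theta_2]$ with $d>0$ and $0<\theta_1<\theta_2$, and assume only that $\Pi$ is dense. Take $r\in\Lambda$ with $1<r<\theta_2/\theta_1$. For small $t>0$ we have $r\,\partial F(d-t)\subset[\theta_1,\theta_2]$, so $(-d+t,d)$ and $(d-t,-d)$ are $r$-balanced.

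Put $D_\pm=f(\pm(d-t))-f(\pm d)$. Inequality (1), with the translations $-t$ and $t$, gives $rD_-\le D_+$ and $rD_+\le D_-$. Hence $r^2D_-\le D_-$, so $D_-\le0$, and
$$\limsup_{t\downarrow0}e(-d+t)\le e(-d).$$
The pair $(-d,b)$ is $r'$-balanced for a whole interval of values $r'$, hence for some $r'\in\Lambda$. Choose $t_n\downarrow0$ with $e(b+t_n)\to0$. Then (6) gives $r'e(-d)+e(b)\le r'e(-d)$, so $e(b)=0$.

*Part (b).* The set $\Lambda$ is not dense and is closed under reciprocals. So it misses an interval $[\rho/\kappa,\rho\kappa^2]$ with $1<\kappa<\rho$. Let $F$ be even and continuous, with $F'$ increasing strictly and continuously from $1$ to $\kappa$ on $(0,1)$, and from $\rho$ to $\rho\kappa$ on $(1,\infty)$. Then $F$ is strictly convex and $\partial F(0)=[-1,1]$. The function
$$f=F+(\kappa-1)\max(F-F(1),0)$$
is convex and not trivial. It satisfies $\partial F(x)\subset\partial f(x)$ for $|x|\le1$ and $\kappa\,\partial F(x)\subset\partial f(x)$ for $|x|\ge1$.

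Let $r\in\Lambda$ and let $(a,b)$ be $r$-balanced. We must show that $0\in r\,\partial f(a)+\partial f(b)$. The two inclusions give this if $|a|,|b|\le1$ or $|a|,|b|\ge1$. Otherwise, passing to $(b,a)$ and $1/r$ if necessary, we have $|a|<1<|b|$.

If $a\ne0$, then $r=|F'(b)/F'(a)|$ lies in $(\rho/\kappa,\rho\kappa)$, which is impossible. So $a=0$, and $r\ge|F'(b)|>\rho$. This forces $r>\rho\kappa^2>|f'(b)|$. Since $\partial f(0)=[-1,1]$, the required relation holds, and $f$ is admissible. ∎

**References**

[1] A. Azzalini and M. G. Genton, *On Gauss's characterization of the normal distribution*, Bernoulli 13 (2007), 169–174.

[2] M. Barczy and Zs. Páles, *Comparison and equality of generalized ψ-estimators*, arXiv:2309.04773.

[3] Z. Daróczy and Zs. Páles, *Convexity with given infinite weight sequences*, Stochastica 11 (1987), 5–12.

[4] M. Duerinckx, C. Ley and Y. Swan, *Maximum likelihood characterization of distributions*, Bernoulli 20 (2014), 775–802.

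[5] G. A. Edgar and C. Miller, *Borel subrings of the reals*, Proc. Amer. Math. Soc. 131 (2003), 1121–1129.

[6] R. Kaufman, *On Hausdorff dimension of projections*, Mathematika 15 (1968), 153–155.

[7] M. Kuczma, *An Introduction to the Theory of Functional Equations and Inequalities*, 2nd ed., Birkhäuser, 2009.

[8] J. Matkowski and M. Wróbel, *A generalized a-Wright convexity and related functional equation*, Ann. Math. Sil. 10 (1996), 7–12.

[9] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

[10] J. Mycielski, *Independent sets in topological algebras*, Fund. Math. 55 (1964), 139–147.

[11] J. Mycielski and P. Szeptycki, *Minimizing moments*, Real Anal. Exchange 29 (2003/04), 131–138.

[12] Y. Peres and W. Schlag, *Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions*, Duke Math. J. 102 (2000), 193–251.

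[13] H. Teicher, *Maximum likelihood characterization of distributions*, Ann. Math. Statist. 32 (1961), 1214–1222.
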